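\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\qed}{\hfill$\square$}

\begin{document}
\title{Randomization in Sensitive Discount Optimal Memoryless Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many actions a memoryless agent has to mix under the
optimality criteria that refine the average reward. We consider finite unichain
POMDPs with a fixed initial distribution. If an observation is consistent with
$k$ world states, then $k$ actions are known to suffice for discounted and for
average rewards. We show that for $m$-discount optimality the worst case number
is exactly $1+(k-1)\lfloor (m+3)/2\rfloor$. For $k\ge2$, the known bound
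therefore extends to bias optimality and no further. For Blackwell optimality
with $n$ world states and $2\le k\le n$, the worst case number is $\Theta(kn)$.
The lower bounds hold even when all transition probabilities are positive and
one policy is optimal for every discount factor. The upper bounds rest on a
dimension count showing that two consecutive orders in the expansion of the
reward together cost at most $k-1$ actions.
\end{abstract}

\section{Introduction}

We ask how much randomization a partially informed agent needs if one
memoryless policy is to serve it well for all discount factors $\gamma$ close
to~$1$.

In a finite Markov Decision Process (MDP), no randomization is needed.
Blackwell~\cite{Blackwell} showed that a single deterministic policy is optimal
for all large $\gamma<1$. Between his criterion and the average reward lie the
$m$-discount criteria of Veinott~\cite{Veinott}. The case $m=-1$ is average
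optimality, $m=0$ is bias optimality, and each further level breaks ties left by
the previous one.

In a Partially Observable MDP (POMDP), a memoryless agent may have to randomize.
Mont\'ufar and Rauh~\cite{MR17} proved that, on a sensor value that can arise
from $k$ world states, it suffices to mix $k$ actions. They showed this for each
fixed $\gamma$ and carried it over to the average reward of ergodic systems by
letting $\gamma\to1$. The case $k=1$, and examples that need many actions, are
due to Mont\'ufar, Ghazi-Zahedi and Ay~\cite{MGA15}. The bound was later refined
for average rewards~\cite{MRA19} and used to reduce the number of faces of the
policy polytope on which critical points have to be computed~\cite{DGMMR}.

Since the bound does not depend on $\gamma$, the analogy with MDPs suggests that
it should hold throughout Veinott's hierarchy. We show that it fails from $m=1$
on, and we find what replaces it. For unichain POMDPs, the number of actions
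needed in the worst case is as follows, where $n$ is the number of world states
and $2\le k\le n$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l}
\hline
criterion & number of actions\\
\hline
discounted or average (known) & $k$\\
bias ($m=0$) & $k$\\
$m=1,2$ & $2k-1$\\
general $m$ & $1+(k-1)\lfloor (m+3)/2\rfloor$\\
Blackwell, with $n$ world states & $\Theta(kn)$\\
\hline
\end{tabular}
\end{center}
Thus confusing a single pair of world states can force a Blackwell optimal agent
to mix about $n/2$ actions. The passage to the limit stops at the same place as
the bound. Limits of discounted optimal policies are always bias optimal, but it
can happen that none of them is $1$-discount optimal.

Support bounds are meant to justify small policy models~\cite{MGA15,MR17}. In
our examples the uniquely optimal action distribution can be any interior point
of the simplex. Hence, up to the number of actions in the table, a model chosen
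from the observation kernel alone cannot leave out any such distribution.

Blackwell optimality has been studied for MDPs with compact action
sets~\cite{DH88} and, in an approximate form, for POMDPs with history dependent
strategies~\cite{RSV02}. In constrained MDPs each constraint costs at most one
extra action~\cite{FS96}, and there are similar counts for mixtures of pure
strategies in POMDPs with several objectives~\cite{MainRandour}. These counts
use the convexity of the set of achievable rewards, which memoryless policies of
a POMDP lack in general. We know of no earlier support bounds for such policies
under sensitive criteria. We claim no novelty for $m=-1$, and the case $m=0$ is
a short step from~\cite{MR17}. Our contribution concerns $m\ge1$ and Blackwell
optimality.

\section{Sensitive Optimality for POMDPs}
\label{sec:setting}

Let $W$, $S$ and $A$ be finite sets of world states, sensor states and actions,
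and put $n=|W|$. A POMDP has transition probabilities $\alpha(w'|w,a)$,
observation probabilities $\beta(s|w)$ and rewards $R(w,a)$. By a \emph{policy}
we always mean a memoryless, time independent kernel $\pi(a|s)$. The policies
form the polytope $\Delta_{S,A}$. Each of them determines a transition matrix
and a reward vector,
\[
P_\pi(w,w')=\sum_{s,a}\beta(s|w)\pi(a|s)\alpha(w'|w,a),\qquad
R_\pi(w)=\sum_{s,a}\beta(s|w)\pi(a|s)R(w,a).
\]
For $T\subseteq S$ let $W_T=\{w:\beta(s|w)>0\text{ for some }s\in T\}$, and let
$k_s=|W_{\{s\}}|$. We discard sensor states with $k_s=0$.

Optimal policies depend on the initial distribution (see, e.g.,~\cite{AM26}), so
we fix one and call it $\mu$. For $\gamma\in[0,1)$, the value function, the
discounted state distribution and the normalized discounted reward are
\[
V^\pi_\gamma=(I-\gamma P_\pi)^{-1}R_\pi,\qquad
\rho^\pi_\gamma=(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1},\qquad
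\Rcal^\gamma_\mu(\pi)=\rho^\pi_\gamma R_\pi .
\]
Throughout we write $\eps=1-\gamma$. Our upper bounds use the unichain
assumption:
\begin{itemize}
\item[(U)] For every policy $\pi$, the matrix $P_\pi$ has exactly one recurrent
class.
\end{itemize}
This is weaker than the assumption in~\cite{MR17} that every $P_\pi$ is
irreducible and aperiodic. The next lemma is a standard consequence of Cramer's
rule; see~\cite{MM22} for a study of the reward as a rational function.

\begin{lemma}
\label{lem:expansion}
Assume {\rm(U)}. Then $\rho^\pi_\gamma$ and
$\Rcal^\gamma_\mu(\pi)=\sum_{j\ge0}c_j(\pi)\eps^j$ have Taylor expansions at
$\eps=0$ whose coefficients are continuous on $\Delta_{S,A}$, with remainders
uniform in $\pi$. The coefficient $c_0(\pi)$ is the average reward and does not
depend on $\mu$. If $c_j(\pi)=c_j(\pi')$ for all $j\le 2n-2$, then
$\Rcal^\gamma_\mu(\pi)=\Rcal^\gamma_\mu(\pi')$ for all~$\gamma$.
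\end{lemma}
\begin{proof}
By (U), the eigenvalue $1$ of $P_\pi$ is simple. Hence
$\det(I-\gamma P_\pi)=(1-\gamma)D_\pi(\gamma)$, where $D_\pi(\gamma)$ is a
polynomial in $(\gamma,\pi)$ with no zero on the compact set
$[0,1]\times\Delta_{S,A}$. The formula
$\rho^\pi_\gamma=\mu^\top\operatorname{adj}(I-\gamma P_\pi)/D_\pi(\gamma)$ gives
the first claim. Letting $\gamma\to1$ in
$\rho^\pi_\gamma(I-\gamma P_\pi)=\eps\mu^\top$ shows that $\rho^\pi_1$ is the
unique stationary distribution, which gives the second. Numerator and
denominator have degree at most $n-1$ in~$\gamma$. So
$D_\pi D_{\pi'}(\Rcal^\gamma_\mu(\pi)-\Rcal^\gamma_\mu(\pi'))$ is a polynomial
of degree at most $2n-2$, and it is zero if it vanishes to order $2n-1$ at
$\gamma=1$.
\qed\end{proof}

\begin{definition}
Let $m\ge-1$ be an integer. A policy $\pi$ is \emph{$m$-discount optimal} if
\[
\liminf_{\gamma\to1}\ (1-\gamma)^{-(m+1)}
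\big(\Rcal^\gamma_\mu(\pi)-\Rcal^\gamma_\mu(\pi')\big)\ge0
\quad\text{for all }\pi'\in\Delta_{S,A}.
\]
It is \emph{Blackwell optimal} if for every $\pi'\in\Delta_{S,A}$ there is
$\gamma'<1$ such that $\Rcal^\gamma_\mu(\pi)\ge\Rcal^\gamma_\mu(\pi')$ for all
$\gamma\in(\gamma',1)$.
\end{definition}
The exponent is $m+1$ because the reward is normalized. The threshold $\gamma'$
may depend on $\pi'$, as is usual when there are infinitely many
policies~\cite{DH88}.

\begin{lemma}
\label{lem:existence}
Assume {\rm(U)}. The $m$-discount optimal policies are the lexicographic
maximizers of $(c_0,\dots,c_{m+1})$, and they exist for every $m$. For
$m\ge 2n-3$ they are exactly the Blackwell optimal policies.
\end{lemma}
\begin{proof}
Near $\eps=0$, a difference of two rewards behaves like its first nonzero Taylor
term. Maximizing the continuous functions $c_0,c_1,\dots$ one after the other
leaves a nonempty compact set at each stage. The last claim follows from
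Lemma~\ref{lem:expansion}.
\qed\end{proof}

Our main result consists of the following upper and lower bounds.

\begin{theorem}
\label{thm:upper}
Assume {\rm(U)}. Let $m\ge-1$ and $r=\lfloor (m+3)/2\rfloor$. There is an
$m$-discount optimal policy $\pi$ with
\begin{equation}
\label{eq:joint}
\sum_{s\in T}\big(|\supp\pi(\cdot|s)|-1\big)\le r\,(|W_T|-1)
\quad\text{for all nonempty }T\subseteq S.
\end{equation}
In particular, $|\supp\pi(\cdot|s)|\le 1+r(k_s-1)$ for all $s$. There is also a
Blackwell optimal policy that satisfies these bounds with $r=n$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $k\ge2$, $r\ge1$ and $n\ge r+k\lceil r/k\rceil$. Let $q^*$ be a strictly
positive distribution on a set $A$ of $1+r(k-1)$ actions. There is a POMDP with
$n$ world states, strictly positive $\alpha$ and deterministic $\beta$, in which
$k$ world states share a sensor state $s$ and all others are observed exactly,
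such that for uniform $\mu$:
\begin{itemize}
\item[\rm(a)] If $\pi(\cdot|s)=q^*$, then $\pi$ maximizes $\Rcal^\gamma_\mu$ for
every $\gamma\in[0,1)$.
\item[\rm(b)] If $\pi(\cdot|s)\ne q^*$, then $\pi$ is not $m$-discount optimal
for any $m\ge2r-3$, and it maximizes $\Rcal^\gamma_\mu$ for at most $r-1$ values
of $\gamma\in(0,1)$.
\end{itemize}
\end{theorem}

The choice $r=\lfloor (m+3)/2\rfloor$ satisfies $m\ge 2r-3$. Hence the bound
$1+r(k_s-1)$ of Theorem~\ref{thm:upper} is attained for every $m$ and every
value of $k_s$. By~(a), the lower bound also applies to Blackwell's original
definition, in which the threshold does not depend on $\pi'$.

Let $N(k,n)$ be the least number such that, for every POMDP with $n$ world
states satisfying (U), every $\mu$ and every $s$ with $k_s\le k$, some Blackwell
optimal policy uses at most $N(k,n)$ actions at $s$.

\begin{corollary}
\label{cor:blackwell}
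For $2\le k\le n$,
\[
\max\Big\{1+(k-1)\Big\lfloor\frac{n-k+1}{2}\Big\rfloor,\ \frac{kn}{20}\Big\}
\ \le\ N(k,n)\ \le\ 1+(k-1)n .
\]
\end{corollary}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, and
Theorem~\ref{thm:lower} and the corollary in Section~\ref{sec:lower}.
Section~\ref{sec:limits} treats limits of discounted optimal policies.

\section{Upper Bounds from Policy Improvement}
\label{sec:upper}

Let $K=\RR[[\eps]]$ be the ring of formal power series, and write
$\langle x,y\rangle=\sum_i x_iy_i\in K$ for $x,y\in K^k$. We identify a rational
function that has no pole at $\eps=0$ with its Taylor series. Fix a policy
$\pi$, and let
$Q^\pi_\gamma(w,a)=R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)V^\pi_\gamma(w')$. For an
array $u(a|s)$ with $\sum_a u(a|s)=0$ for all $s$, put
\[
(Lu)(w)=\sum_{s,a}\beta(s|w)\,u(a|s)\,Q^\pi_\gamma(w,a),\qquad w\in W.
\]
The identity below is the policy improvement lemma of~\cite{MR17}, averaged
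over~$\mu$. It is also known as the performance difference lemma~\cite{KL02}.

\begin{lemma}
\label{lem:difference}
If $\pi+u$ is a policy, then
$\Rcal^\gamma_\mu(\pi+u)-\Rcal^\gamma_\mu(\pi)
=\langle\rho^{\pi+u}_\gamma,Lu\rangle$.
Under {\rm(U)}, the linear map $L$ takes values in $K^W$.
\end{lemma}
\begin{proof}
With $\pi'=\pi+u$ we have
\[
(I-\gamma P_{\pi'})(V^{\pi'}_\gamma-V^\pi_\gamma)
=R_{\pi'}-R_\pi+\gamma(P_{\pi'}-P_\pi)V^\pi_\gamma=Lu.
\]
Multiplying by $\rho^{\pi'}_\gamma$ gives the identity. By
Lemma~\ref{lem:expansion}, applied to point masses,
$V^\pi_\gamma(w)\in c_0(\pi)/\eps+K$ for all $w$. Hence
$Q^\pi_\gamma(w,a)\in c_0(\pi)/\eps+K$, and the pole cancels in $Lu$ because
$\sum_a u(a|s)=0$.
\qed\end{proof}

We look for directions $u$ that leave the first $2r$ coefficients of the reward
unchanged. Requiring $Lu\equiv0$ modulo $\eps^{2r}$ at $k$ world states would
impose up to $2rk$ linear conditions. At an optimum, $r(k-1)$ conditions are
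enough. The halving resembles Wigner's $2n+1$ rule in perturbation theory.

\begin{lemma}[Dimension lemma]
\label{lem:dimension}
Let $U$ be a finite dimensional real vector space and $\Omega\subseteq U$ an
open neighborhood of $0$. Let $L\colon U\to K^k$ be $\RR$-linear, and let
$\rho\colon\Omega\to K^k$ have continuous coefficients, with
$\rho(0)\notin\eps K^k$. Write
$f(u)=\langle\rho(u),Lu\rangle=\sum_j f_j(u)\eps^j$, and suppose that
\[
(f_0(u),\dots,f_{2r-1}(u))\le0\quad\text{lexicographically, for all }u\in\Omega.
\]
Then there is a subspace $U'\subseteq U$ of codimension at most $r(k-1)$ such
that $f_0,\dots,f_{2r-1}$ vanish on $U'\cap\Omega$.
\end{lemma}
\begin{proof}
All subspaces and dimensions are over $\RR$. Starting from $U_0=U$ and
$X_0=K^k$, define
\[
U_{i+1}=\{u\in U_i: Lu\in\eps X_i\},\qquad X_{i+1}=\eps X_i+L(U_i).
\]
We will take $U'=U_{2r}$.

\smallskip\noindent\emph{Step 1.} For all $i$,
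\begin{equation}
\label{eq:lattice}
L(U_i)\subseteq X_i,\qquad \eps X_i\subseteq X_i,\qquad
\eps^iK^k\subseteq X_i,\qquad \dim X_i/\eps X_i=k .
\end{equation}
This is clear for $i=0$. If it holds for $i$, then
$\eps X_i\subseteq X_{i+1}\subseteq X_i$. Each of $L(U_{i+1})$, $\eps X_{i+1}$
and $\eps^{i+1}K^k$ lies in $\eps X_i$, and so in $X_{i+1}$. Multiplication by
$\eps$ is injective, whence $\eps X_i/\eps X_{i+1}\cong X_i/X_{i+1}$ and
\[
\dim X_{i+1}/\eps X_{i+1}=\dim X_{i+1}/\eps X_i+\dim X_i/X_{i+1}=k .
\]

\smallskip\noindent\emph{Step 2.} For $0\le i\le 2r$,
\begin{equation}
\label{eq:pairing}
\langle\rho(u),x\rangle\in\eps^iK
\quad\text{for all }u\in U_i\cap\Omega\text{ and }x\in X_i .
\end{equation}
Again this is clear for $i=0$. Suppose it holds for some $i<2r$. Since
$L(U_i)\subseteq X_i$, the functions $f_0,\dots,f_{i-1}$ vanish on
$U_i\cap\Omega$, and so $f_i\le0$ there. Take $u\in U_{i+1}\cap\Omega$ and
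$v\in U_i$. For small real $t$ we have $u+tv\in U_i\cap\Omega$ and
\[
f(u+tv)=\langle\rho(u+tv),Lu\rangle+t\,\langle\rho(u+tv),Lv\rangle .
\]
The first pairing lies in $\eps^{i+1}K$, because $Lu\in\eps X_i$. The second
lies in $\eps^iK$; let $g(t)$ be its coefficient of $\eps^i$. Then
$t\,g(t)=f_i(u+tv)\le0$ for small $t$ of either sign, and continuity gives
$g(0)=0$. Thus $\langle\rho(u),x\rangle\in\eps^{i+1}K$ for all $x\in L(U_i)$.
The same holds for $x\in\eps X_i$ by the induction hypothesis. This
proves~\eqref{eq:pairing} for $i+1$.

Taking $i=2r$ and $x=Lu$, we see that $f_0,\dots,f_{2r-1}$ vanish on
$U_{2r}\cap\Omega$.

\smallskip\noindent\emph{Step 3.} Let $d_i=\dim U_i/U_{i+1}$. The map $L$
induces an isomorphism from $U_i/U_{i+1}$ to $X_{i+1}/\eps X_i$. For
$i\le 2r-2$ consider the chain
\[
\eps^2X_i\ \subseteq\ \eps X_{i+1}\ \subseteq\ X_{i+2}\ \subseteq\ \eps X_i ,
\]
where the last inclusion holds because $\eps X_{i+1}$ and $L(U_{i+1})$ both lie
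in $\eps X_i$. The first two quotients have dimensions $d_i$ and $d_{i+1}$, and
the dimensions of all three add up to $k$ by~\eqref{eq:lattice}. The last
inclusion is strict. Indeed, choose $e\in K^k$ with
$\langle\rho(0),e\rangle\notin\eps K$. Then $\eps^{i+1}e\in\eps X_i$
by~\eqref{eq:lattice}, whereas $\eps^{i+1}e\notin X_{i+2}$ by~\eqref{eq:pairing}
at $u=0$. Hence $d_i+d_{i+1}\le k-1$. Summing over $i=0,2,\dots,2r-2$ gives
$\dim U/U_{2r}\le r(k-1)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Among the lexicographic maximizers of $(c_0,\dots,c_{2r-1})$, let $\pi$ have the
fewest nonzero entries. It is $m$-discount optimal, since $m+1\le 2r-1$. Fix a
nonempty $T\subseteq S$ and put $k=|W_T|$. Let $U$ be the space of arrays $u$
such that $\sum_au(a|s)=0$ for all $s$, and $u(a|s)=0$ unless $s\in T$ and
$\pi(a|s)>0$. Its dimension is the left side of~\eqref{eq:joint}. Let $\Omega$
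consist of those $u\in U$ for which $\pi+u$ is a policy with the same support as
$\pi$. This is a bounded, convex, open neighborhood of $0$ in $U$. As $Lu$
vanishes outside $W_T$, Lemma~\ref{lem:difference} gives
\[
f(u):=\Rcal^\gamma_\mu(\pi+u)-\Rcal^\gamma_\mu(\pi)
=\sum_{w\in W_T}\rho^{\pi+u}_\gamma(w)\,(Lu)(w).
\]
The vector of the first $2r$ coefficients of $f(u)$ is lexicographically
nonpositive.

All policies $\pi+u$ with $u\in\Omega$ have the same transition graph. The
series $\rho^{\pi+u}_\gamma(w)$ has a positive constant term if $w$ is
recurrent. If $w$ is transient and reachable from $\supp\mu$, then the series
vanishes to order exactly one, since $\rho^{\pi+u}_\gamma(w)/\eps$ tends to the
expected number of visits to $w$. If $w$ is not reachable, the series is zero.

Let $\rho(u)$ be the restriction of $\rho^{\pi+u}_\gamma$ to $W_T$. If $W_T$
contains a recurrent state, apply Lemma~\ref{lem:dimension} to $\rho$ and $L$.
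If it contains a reachable state but no recurrent one, apply the lemma to
$\rho/\eps$ and $\eps L$. Otherwise $f=0$ on $\Omega$, and we put $U'=U$. In
each case $U'$ has codimension at most $r(k-1)$, and $c_j(\pi+u)=c_j(\pi)$ for
all $j<2r$ and $u\in U'\cap\Omega$.

If~\eqref{eq:joint} fails for $T$, then $U'\neq0$. Follow a ray in $U'$ to a
boundary point $u$ of~$\Omega$. By continuity of the $c_j$, the policy $\pi+u$
is still a lexicographic maximizer. It has fewer nonzero entries than $\pi$, a
contradiction.

For Blackwell optimality take $m=2n-3$ and use Lemma~\ref{lem:existence}.
\qed\end{proof}

\section{Lower Bounds from Sums of Squares}
\label{sec:lower}

We encode the distribution $\pi(\cdot|s)$ by $k-1$ polynomials of degree less
than $r$, and arrange that the loss is comparable to the sum of their squares.
That two uses of the same action distribution produce a quadratic form is
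familiar from hardness proofs for memoryless control~\cite{VLB12}. Here the form
has to depend on $\gamma$ in a prescribed way, with only $k$ confusable states
and few others. The following lemma lets us work with transition weights of
either sign.

\begin{lemma}
\label{lem:signed}
Let $n\ge2$ and $R\in\RR^n$. Let $M$ be a real $n\times n$ matrix whose rows
have $\ell_1$-norm at most $1/(2n)$. Then
$P=M+\frac1n(\one-M\one)\one^\top$ is a strictly positive stochastic matrix. For
uniform $\mu$ and $\gamma\in[0,1)$,
\[
(1-\gamma)\mu^\top(I-\gamma P)^{-1}R=\frac{\one^\top v}{Z},
\]
where $v=(I-\gamma M)^{-1}R$ and
$Z=\one^\top(I-\gamma M)^{-1}\one\in[n/2,3n/2]$.
\end{lemma}
\begin{proof}
The rows of $P$ sum to one, and its entries are at least
$-\frac1{2n}+\frac1n(1-\frac1{2n})>0$. By the Neumann series, each entry of
$(I-\gamma M)^{-1}\one$ is within $1/3$ of $1$. Put $V=(I-\gamma P)^{-1}R$ and
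$\bar V=\mu^\top V$. The equation $V=R+\gamma PV$ can be rewritten as
\[
(I-\gamma M)(V-\bar V\one)=R-(1-\gamma)\bar V\one .
\]
Multiplying by $\one^\top(I-\gamma M)^{-1}$ gives
$0=\one^\top v-(1-\gamma)\bar VZ$.
\qed\end{proof}

Let $k,r,n$ be as in Theorem~\ref{thm:lower}, and put
\[
b=\lceil r/k\rceil,\qquad h=n-(k-1)b-1\ \ge\ r+b-1,\qquad \theta=\frac1{2n^2}.
\]
The world states are $w_0,\dots,w_{(k-1)b}$ and $y_1,\dots,y_h$. The $k$ states
$w_{ib}$ with $0\le i<k$ produce the sensor state $s$. Every other world state
has a sensor state of its own.

Let $E$ be the space of tuples $p=(p_1,\dots,p_{k-1})$ of real polynomials in
$z$ of degree less than $r$, so that $\dim E=r(k-1)$. Write
$\sigma_t=1+z+\dots+z^{t-1}$. Given $p\in E$, put
\begin{equation}
\label{eq:x}
p_0=-\sigma_h-\sigma_b\sum_{j=1}^{k-1}p_j,\qquad p_k=0,\qquad
x_i=p_i-z^bp_{i+1}\quad(0\le i<k).
\end{equation}
Each $x_i$ has degree at most $h$. The polynomials $z^t\sigma_{ib+1}$ with
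$0\le t<b$ and $0\le i<k$ have the distinct degrees $0,\dots,kb-1$, and
$r\le kb$. So there are unique polynomials $J_{ij}$ of degree less than $b$,
depending linearly on $p$, with
\begin{equation}
\label{eq:J}
\sum_{i=0}^{k-1}\sigma_{ib+1}J_{ij}=-p_j\qquad(1\le j<k).
\end{equation}
Write $[z^t]$ for the coefficient of $z^t$. Let $M(p)$ be the matrix of the
following weighted edges, where the weights of parallel edges are added.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
edge & weight & range\\
\hline
$w_t\to w_{t+1}$ & $\theta$ & $0\le t<(k-1)b$\\
$y_t\to y_{t-1}$ & $\theta$ & $2\le t\le h$\\
$w_{ib}\to y_t$ & $\theta\,[z^t]x_i$ & $0\le i<k$,\ \ $1\le t\le h$\\
$w_{ib}\to w_{jb-t}$ & $\theta\,[z^t]J_{ij}$
 & $0\le i<k$,\ \ $1\le j<k$,\ \ $0\le t<b$\\
\hline
\end{tabular}
\end{center}
Let the vector $R(p)$ have the entry $[z^0]x_i$ at $w_{ib}$, the entry $1$ at
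$y_1$, and zeros elsewhere. Both $M(p)$ and $R(p)$ are affine in $p$, and only
their rows $w_{ib}$ depend on~$p$. From now on, polynomials are evaluated at
$z=\theta\gamma$, and $\|p(z)\|^2=\sum_{j=1}^{k-1}p_j(z)^2$.

\begin{proposition}
\label{prop:squares}
There is an open ball $B\subseteq E$ around $0$ such that, for all $p\in B$ and
$\gamma\in[0,1]$, the matrix $M(p)$ satisfies the hypothesis of
Lemma~\ref{lem:signed} and $v=(I-\gamma M(p))^{-1}R(p)$ satisfies
\[
-\tfrac32\,z\,\|p(z)\|^2\ \le\ \one^\top v\ \le\ -\tfrac12\,z\,\|p(z)\|^2 .
\]
\end{proposition}
\begin{proof}
The rows of $M(0)$ have $\ell_1$-norm at most $h\theta<1/(2n)$, so the first
claim holds for small $p$. Put $v_i=v(w_{ib})$ for $0\le i<k$, and $v_k=0$. At
the exactly observed states, the equation $v=R(p)+\gamma M(p)v$ gives
\[
v(y_t)=z^{t-1}\quad(1\le t\le h),\qquad
v(w_{jb-t})=z^tv_j\quad(1\le j<k,\ 0\le t<b).
\]
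At $w_{ib}$ it therefore reads
\[
v_i=x_i+z^bv_{i+1}+g_i,\qquad\text{where } g_i=z\sum_{j=1}^{k-1}J_{ij}v_j .
\]
By~\eqref{eq:x}, this says that $v_i-p_i=z^b(v_{i+1}-p_{i+1})+g_i$. Hence
\begin{equation}
\label{eq:error}
v_j-p_j=\sum_{i=j}^{k-1}z^{(i-j)b}g_i\qquad(0\le j<k).
\end{equation}
Using in turn the definition of $p_0$, equation~\eqref{eq:error} and
equation~\eqref{eq:J}, we get
\begin{align*}
\one^\top v&=\sigma_h+v_0+\sigma_b\sum_{j=1}^{k-1}v_j
 =(v_0-p_0)+\sigma_b\sum_{j=1}^{k-1}(v_j-p_j)\\
&=\sum_{i=0}^{k-1}\Big(z^{ib}+\sigma_b\sum_{j=1}^{i}z^{(i-j)b}\Big)g_i
 =\sum_{i=0}^{k-1}\sigma_{ib+1}\,g_i
 =-z\sum_{j=1}^{k-1}p_jv_j .
\end{align*}
By~\eqref{eq:error}, the vector $\tilde v=(v_1,\dots,v_{k-1})$ satisfies
$\tilde v=p(z)+H\tilde v$, where $H_{jl}=z\sum_{i\ge j}z^{(i-j)b}J_{il}$. The
matrix $H$ is linear in $p$. If $B$ is small enough, its operator norm is at
most $1/3$ for all $p\in B$ and $z\in[0,\theta]$. Then
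$\|\tilde v-p(z)\|\le\frac12\|p(z)\|$, so $\sum_{j=1}^{k-1}p_jv_j$ lies between
$\frac12\|p(z)\|^2$ and $\frac32\|p(z)\|^2$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Since $|A|=1+\dim E$, translating and shrinking a simplex yields affinely
independent points $p^a\in B$, $a\in A$, with $\sum_aq^*(a)p^a=0$. Give action
$a$ the reward vector $R(p^a)$ and the transition matrix that
Lemma~\ref{lem:signed} assigns to $M(p^a)$.

For a policy $\pi$ put $p=\sum_a\pi(a|s)p^a\in B$. Then $p=0$ if and only if
$\pi(\cdot|s)=q^*$. All data are affine in $p$, and actions have an effect only
at the states that produce~$s$. Thus $R_\pi=R(p)$, and $P_\pi$ is the matrix
assigned to $M(p)$. Lemma~\ref{lem:signed} and Proposition~\ref{prop:squares}
give
\[
-\frac{3\theta\gamma}{n}\,\|p(\theta\gamma)\|^2\ \le\ \Rcal^\gamma_\mu(\pi)
\ \le\ -\frac{\theta\gamma}{3n}\,\|p(\theta\gamma)\|^2 .
\]
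For every $\gamma$ the maximal reward is therefore $0$, and $p=0$ attains it.
This proves~(a).

If $p\ne0$, then one of $p_1,\dots,p_{k-1}$ is nonzero and has at most $r-1$
roots, counted with multiplicity. Hence $\Rcal^\gamma_\mu(\pi)=0$ for at most
$r-1$ values of $\gamma\in(0,1)$. Moreover, there is $c>0$ such that
$\Rcal^\gamma_\mu(\pi)\le-c\,\eps^{2r-2}$ for all small $\eps>0$. So $\pi$ is
not $m$-discount optimal when $m+1\ge2r-2$. This proves~(b).
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:blackwell}]
The upper bound is part of Theorem~\ref{thm:upper}. The number
$r=\lfloor(n-k+1)/2\rfloor$ satisfies $r+k\lceil r/k\rceil\le 2r+k-1\le n$. So
Theorem~\ref{thm:lower} gives the first lower bound, which is trivial if $r=0$.
The second is trivial if $n\le3$. For $n\ge4$ put
$k'=\min\{k,\lfloor n/2\rfloor\}\ge2$. Then $k\le 2k'+1\le5(k'-1)$, and
$N(k,n)\ge N(k',n)\ge(k'-1)(n-k')/2\ge kn/20$.
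\qed\end{proof}

\begin{remark}
For $k=o(n)$ the two sides of Corollary~\ref{cor:blackwell} differ
asymptotically by a factor of two. We do not determine the exact constant. At
the other extreme, take $n\ge4$ and $k=r=\lfloor n/2\rfloor$, and merge all
sensor states into $s$, which does not change the reward. This gives a blind
agent that needs $n^2/4-O(n)$ actions to be Blackwell optimal, although $n$
actions suffice for each single discount factor.
\end{remark}

\begin{remark}
If the average optimal policy is unique, then it is Blackwell optimal by
Lemma~\ref{lem:existence}. Every example that needs more than $k_s$ actions must
therefore have ties in the average reward. This is the situation for which the
sensitive criteria were introduced.
\end{remark}

\section{Bias Optimality from Discounted Rewards}
\label{sec:limits}

Call $\hat\pi$ a \emph{limit policy} if it is the limit of maximizers of
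$\Rcal^{\gamma_i}_\mu$ along some sequence $\gamma_i\to1$. For ergodic systems,
limit policies are average optimal~\cite[Theorem~2]{MR17}. This can be improved
by exactly one level.

\begin{theorem}
\label{thm:limits}
Under {\rm(U)}, every limit policy is $0$-discount optimal. There is a POMDP
with five world states, three actions, strictly positive $\alpha$ and $k_s\le2$
for all $s$, in which, for uniform $\mu$, no limit policy is $1$-discount
optimal.
\end{theorem}
\begin{proof}
The first part is a standard perturbation argument. Let $\pi^*$ be $0$-discount
optimal, and let $\pi_\gamma$ maximize $\Rcal^\gamma_\mu$. By
Lemma~\ref{lem:expansion},
\[
c_0(\pi_\gamma)+\eps c_1(\pi_\gamma)\ge c_0(\pi^*)+\eps c_1(\pi^*)-O(\eps^2).
\]
Since $c_1$ is bounded and $c_0(\pi_\gamma)\le c_0(\pi^*)$, we obtain
$c_j(\pi_\gamma)\ge c_j(\pi^*)-O(\eps)$ for $j=0,1$. By continuity, every limit
policy maximizes $(c_0,c_1)$ lexicographically.

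For the second part take the construction of Section~\ref{sec:lower} with
$k=r=2$ and $n=5$, so that $b=1$ and $h=3$. Define linear coordinates
$u=(u_0,u_1)$ on $E$ by $p_1(\theta\gamma)=u_0+u_1\eps$. Add the polynomial
$u_1(1-z/\theta)^3$ to $x_0$, and shrink $B$ so that Lemma~\ref{lem:signed}
still applies. Choose three actions as before. No edge of $M(p)$ enters $w_0$,
so the only effect on $v$ is to add $u_1\eps^3$ to $v(w_0)$. The reward of a
policy with coordinates $u$ is thus
\[
\Rcal^\gamma_\mu=\frac{u_1\eps^3-\lambda\theta\gamma\,(u_0+u_1\eps)^2}{Z},
\]
where $\lambda\in[1/2,3/2]$ and $Z\in[n/2,3n/2]$ depend on $u$ and $\gamma$. At
$u=0$ the reward is zero. For fixed $u\neq0$ it is at most $-c\,\eps^2$ for some
$c>0$ and all small $\eps$. So every $1$-discount optimal policy has $u=0$.

Choose $\delta>0$ such that the square $[-\delta,\delta]^2$ lies in the triangle
spanned by the actions. The point $u=(-\delta\eps,\delta)$ earns at least
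$2\delta\eps^3/(3n)$, while an arbitrary point earns at most
$2\max\{u_1,0\}\eps^3/n$. Hence every maximizer of $\Rcal^\gamma_\mu$ has
$u_1\ge\delta/3$, and so does every limit policy.
\qed\end{proof}

\section{Example}
\label{sec:example}

The mechanism can be seen in a system with deterministic transitions, which is
simpler than that of Section~\ref{sec:lower} but does not attain the exact
bound. The actions are delays $a\in\{1,\dots,\ell\}$. The agent chooses a delay
in two world states, $w_1$ and $w_2$, which it cannot tell apart. It starts in
$w_1$, where action $a$ takes it to $w_2$ in $a$ steps. In $w_2$ it signs a
contract. The contract pays $2/\ell$ at each of the next $\ell$ steps, and a fee
of $1$ falls due after the delay chosen in $w_2$. Then the system is absorbed.
There are no other rewards, the intermediate states are observed exactly, and
actions have no effect in them. Assumption (U) holds.

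For a distribution $q$ of delays put $x=\sum_aq(a)\gamma^a$, and let
$\bar x=\frac1\ell\sum_a\gamma^a$ be the value of $x$ at the uniform
distribution. Then
\[
V_\gamma(w_2)=2\bar x-x,\qquad
V_\gamma(w_1)=x(2\bar x-x)=\bar x^2-(x-\bar x)^2 .
\]
For each fixed $\gamma$, a mixture of the delays $1$ and $\ell$ achieves
$x=\bar x$. So two actions suffice, as guaranteed by~\cite{MR17}. For fixed $q$,
on the other hand, $x-\bar x=O(\eps^{j+1})$ holds exactly when the first $j$
moments of $q$ agree with those of the uniform distribution. Each further moment
is one linear condition on $q$, and it gains two orders in the reward. This is
the rate in Lemma~\ref{lem:dimension} for $k=2$. Only the uniform distribution
matches all moments, so a Blackwell optimal agent uses all $\ell$ actions.

\end{document}
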